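\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rec}{\mathcal{Q}}

\title{A direct proof of the validity of the disaggregated integer L-shaped method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Parada, Legault, C\^ot\'e, and Gendreau: under their monotonicity property, the disaggregated integer L-shaped method is exact for the vehicle routing problem with stochastic demands and detour-to-depot recourse. The original proof has a gap, and the known repair goes through the superadditivity of the recourse function. We avoid this intermediate step by charging each customer the expected cost of its own failures. All path cuts and set cuts then follow from one termwise inequality. We also prove the monotonicity property for the Poisson, binomial, Erlang, negative binomial, and normal families by reducing all five to the convexity of a tail probability. No external result on first-passage probabilities is used, and normal demands are treated without approximation.
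\end{abstract}

\section{Introduction}

In the vehicle routing problem with stochastic demands (VRPSD), routes are planned before the demands are known. Under the detour-to-depot (DTD) policy, a vehicle that runs out of stock at a customer makes a round trip to the depot. The expected cost of these trips is the recourse cost. The disaggregated integer L-shaped (DL-shaped) method of \citet{parada} represents this cost by one variable per customer, and bounds these variables with path cuts (P-Cuts) and set cuts (S-Cuts). Many overlapping cuts are active at the same solution, so one must show that, taken together, they do not overestimate its cost.

The main theorem of \citet[Propositions 11 and 12]{parada} states that both families of cuts are valid, and hence that the method finds an optimal solution in finitely many steps, whenever the instance has the \emph{monotonicity property}. Their Propositions 4 to 8 verify this hypothesis for five families of distributions.

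This paper simplifies that theory in three places. First, we prove the main theorem directly from the definition of the monotonicity property, with no auxiliary result (Proposition~\ref{prop:main}). Second, so that no work is left hidden in the hypothesis, we verify it for the five families in one self-contained proof (Proposition~\ref{prop:families}). Third, we obtain in a few lines the single-route lower bound that is used as a coefficient in the S-Cuts (Proposition~\ref{prop:sort}).

Section~\ref{sec:lit} reviews the earlier proofs and the ideas we borrow, and Section~\ref{sec:model} fixes the notation. Section~\ref{sec:mono} studies the monotonicity property. Section~\ref{sec:dl} proves the main theorem, and can be read immediately after inequality~\eqref{eq:mono}. Section~\ref{sec:compare} compares the proofs, and Section~\ref{sec:concl} concludes.

\section{Related literature}\label{sec:lit}

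The integer L-shaped method is due to \citet{laporte}. To justify its disaggregated version, \citet{parada} show that deleting customers from a route cannot increase its recourse cost. They infer that the cut of a whole route is the most restrictive of the cuts active on it. \citet{legault} found that this inference is incorrect, as the cuts of disjoint parts of a route add up. They prove that the reformulation is valid for every restriction on the fleet size if and only if the recourse is superadditive under concatenation of paths, and they recover the DTD theorem from this characterization. Theirs is the simplest complete proof of which we are aware.

The closest work in viewpoint is that of \citet{ota}. They tie the validity of a cut to a particular division of the recourse among the customers, and observe that path cuts are valid exactly when this division is monotone over subroutes. Inequality~\eqref{eq:key} below is a condition of this kind. Neither their viewpoint nor the division we use, which is read off the DTD formula of \citet{dror}, is new. Our termwise comparison also occurs inside the proof of Proposition~3 of \citet{parada}, where only its consequence for whole routes is retained. Our point is that this comparison, kept customer by customer, already proves the theorem. The same mechanism places the marginal vectors of a convex game in its core \citep{shapley}. The proof of Proposition~\ref{prop:sort} is the standard level-set argument for the greedy algorithm of \citet{edmonds}.

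On the probabilistic side, \citet{kreimer} show for several distributions that the probability that an i.i.d.\ sum first exceeds a threshold at step $n$ increases with $n$, as long as the mean of the sum stays below the threshold. \citet{parada} cite them for the normal, binomial, and Erlang cases, and give separate calculations for the Poisson and negative binomial cases. The convexity statements in Section~\ref{sec:mono} are thus due to these two papers. Our Poisson and negative binomial computations condense those of \citet{parada}, and we claim no novelty for the binomial and Erlang ratios.

\section{Mathematical formulation}\label{sec:model}

Consider a complete undirected graph on a depot $0$ and a finite set $N$ of customers, with edge costs $c_{ij}\ge 0$. Vehicles have capacity $Q>0$. The demands $\xi_i$ are independent, with finite means $\mu_i>0$. They are non-negative, except when they are modeled as normal variables. For a vector $v$ indexed by customers, $v(S)$ stands for $\sum_{i\in S}v_i$.

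A \emph{path} $p$ is a sequence of distinct customers, and we also write $p$ for its set of customers. The set of customers that precede $i$ on $p$ is denoted by $p_{<i}$. A \emph{segment} of $p$ is a block of consecutive customers of $p$. A set or path $S$ is \emph{feasible} if $\mu(S)\le Q$. Let $E(p)$ be the set of edges joining consecutive customers of $p$, and $E(S)$ the set of all edges inside a set $S$.

A first-stage solution partitions $N$ into feasible paths, called its \emph{routes}, whose ends are joined to the depot. The number of routes must belong to a given set $M$. A solution is encoded by the vector $x$ that counts the traversals of each edge, and $x(E')$ is the sum of its entries over an edge set $E'$. The set $X$ of these vectors is the feasible set of model (1)--(7) of \citet{parada}.

The expected number of failures at customer $i$, when the vehicle has already served a set $A\not\ni i$, is
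\begin{equation}\label{eq:w}
w_i(A)=\sum_{l=1}^{\infty}\Prob\bigl(\xi(A)\le lQ<\xi(A)+\xi_i\bigr).
\end{equation}
This sum is at most $\mathbb{E}|\xi(A)+\xi_i|/Q$, so it is finite. Since a failure at $i$ costs $2c_{0i}$, the recourse cost of following $p$ in its given direction is
\begin{equation}\label{eq:cost}
\Rec^1(p)=\sum_{i\in p}2c_{0i}\,w_i(p_{<i}).
\end{equation}
Let $\Rec(p)$ be the smaller of the values of $\Rec^1$ on $p$ and on its reverse, and let $\Rec(x)$ be the sum of $\Rec(r)$ over the routes $r$ of $x$. The VRPSD asks for a minimizer of $c^\top x+\Rec(x)$ over $X$, which we assume to be non-empty.

\section{Monotonicity of the recourse function}\label{sec:mono}

This section recalls the hypothesis of the main theorem and verifies it for five families of distributions.

\begin{definition}[\citealp{parada}]
A set $S\subseteq N$ respects the monotonicity condition if
\begin{equation}\label{eq:def}
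\Prob\bigl(\xi(A)\le lQ<\xi(A)+\xi_b\bigr)\le
\Prob\bigl(\xi(A)+\xi_a\le lQ<\xi(A)+\xi_a+\xi_b\bigr)
\end{equation}
for all distinct $a,b\in S$, all $A\subseteq S\setminus\{a,b\}$, and all integers $l\ge1$. An instance has the monotonicity property if every feasible set respects this condition.
\end{definition}

Summing \eqref{eq:def} over $l$ and adding customers one at a time, we see that such a set $S$ satisfies
\begin{equation}\label{eq:mono}
w_i(A)\le w_i(B)\qquad\text{for } i\in S \text{ and } A\subseteq B\subseteq S\setminus\{i\}.
\end{equation}

\begin{proposition}\label{prop:families}
A feasible set $S$ respects the monotonicity condition if its demands $\xi_i$, $i\in S$, all belong to one of the following families:
\begin{enumerate}
\item[(a)] $\mathrm{Poisson}(t_i)$;
\item[(b)] $\mathrm{Bin}(t_i,q)$;
\item[(c)] $\mathrm{Erlang}(t_i,\lambda)$;
\item[(d)] $\mathrm{NB}(t_i,q)$, the number of tails before the $t_i$-th head when heads have probability $q$;
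\item[(e)] normal with mean $t_i$ and variance $Dt_i$, where $0<D\le1$.
\end{enumerate}
Here $t_i$ is a positive real in (a) and a positive integer in (b)--(e). The capacity $Q$ is an integer in the discrete cases (a), (b), and (d).
\end{proposition}

\begin{proof}
Fix $a$, $b$, $A$, and $l$ as in \eqref{eq:def}, and put $u=lQ$. Let $Y_t$ be a member of the family with parameter $t$, independent of $\xi_b$, and let $Y_0=0$. Its mean is $\kappa t$ for a constant $\kappa>0$. Let $T$ be the interval $[0,u/\kappa]$ in case (a), and the set of integers in this interval otherwise. With $F(t)=\Prob(Y_t>u)$, we have
\begin{equation}\label{eq:cross}
\Prob(Y_t\le u<Y_t+\xi_b)=\bigl[F(t+t_b)-F(t)\bigr]+R(t),
\qquad R(t)=\Prob(Y_t+\xi_b\le u<Y_t).
\end{equation}
Parameters add under independent sums, so the two sides of \eqref{eq:def} are the values of \eqref{eq:cross} at $t(A)$ and at $t(A)+t_a$. Feasibility gives $t(A)+t_a+t_b\in T$. It is therefore enough to show that $F$ is convex on $T$, which makes the bracket non-decreasing, and that $R$ is non-decreasing as long as $t+t_b\in T$. In cases (a)--(d), $R=0$. In cases (b)--(e), writing $\Delta_n=F(n+1)-F(n)$, convexity means that
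\begin{equation}\label{eq:convex}
\Delta_{n-1}\le\Delta_n\qquad\text{for all integers } n\ge1 \text{ with } \kappa(n+1)\le u.
\end{equation}

\emph{Case (a).} Here $\kappa=1$ and $F'(t)=e^{-t}t^u/u!$, which increases on $[0,u]$.

\emph{Cases (b)--(d).} Here $\Delta_n$ is the probability that, respectively, success number $u+1$ occurs at trial $n+1$; a Poisson process of rate $\lambda$ has exactly $n$ arrivals in $[0,u]$; and exactly $n$ heads precede tail number $u+1$. This gives:
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{c|c|c|c}
 & \kappa & \Delta_n & \Delta_n/\Delta_{n-1}\\ \hline
\text{(b)} & q & \binom{n}{u}q^{u+1}(1-q)^{n-u} & n(1-q)/(n-u)\\
\text{(c)} & 1/\lambda & e^{-\lambda u}(\lambda u)^n/n! & \lambda u/n\\
\text{(d)} & (1-q)/q & \binom{n+u}{u}q^n(1-q)^{u+1} & q(n+u)/n
\end{array}
\]
Row (b) assumes $n>u$, since otherwise $\Delta_{n-1}=0$ and \eqref{eq:convex} is trivial. Each ratio is at least $1$ exactly when $\kappa n\le u$, which proves \eqref{eq:convex}.

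\emph{Case (e).} Here $\kappa=1$ and $F(t)=\Phi\bigl((t-u)/\sqrt{Dt}\bigr)$ for real $t>0$, where $\Phi$ is the standard normal distribution function. Thus $F$ is continuous at $0$ and, for a constant $C>0$,
\[
F'(t)=C\,(u+t)\,t^{-3/2}\exp\Bigl(-\frac{t+u^2/t}{2D}\Bigr).
\]
Let $1\le n\le u-1$. Since $\Delta_n-\Delta_{n-1}=\int_0^1\bigl(F'(n+s)-F'(n-s)\bigr)\,ds$, it suffices to show, for $0<s<1$, that
\[
\Lambda:=\log\frac{F'(n+s)}{F'(n-s)}
=\log\frac{u+n+s}{u+n-s}-\frac32\log\frac{n+s}{n-s}
+\frac{s}{D}\cdot\frac{u^2-n^2+s^2}{n^2-s^2}
\]
is non-negative. For $h>s$, the quantity $\log\frac{h+s}{h-s}=\int_0^s\frac{2h}{h^2-v^2}\,dv$ lies between $\frac{2s}{h}$ and $\frac{2hs}{h^2-s^2}$. These bounds and $D\le1$ give
\begin{align*}
\frac{n^2-s^2}{s}\,\Lambda
&\ge\frac{2(n^2-s^2)}{u+n}-3n+u^2-n^2+s^2\\
&\ge\frac{2n^2}{u+n}-3n+(u+n)=\frac{u(u-n)}{u+n}>0,
\end{align*}
where the second line uses $u+n\ge2$ and $u-n\ge1$. This proves \eqref{eq:convex}.

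Finally, $R(0)=0$, and $R(t)=\int_u^\infty\varphi_t(y)\,\Prob(\xi_b\le u-y)\,dy$ for $t>0$, where $\varphi_t$ is the density of $Y_t$. For $y\ge u\ge t+1$,
\[
\frac{\partial}{\partial t}\log\varphi_t(y)=\frac{y^2-t^2-Dt}{2Dt^2}\ge0 .
\]
Hence $R$ is non-decreasing on $[0,u-1]$, which suffices because $t_b\ge1$.
\end{proof}

\citet{parada} treat normal demands as if they were non-negative, which amounts to dropping $R$ from \eqref{eq:cross}. The bracket alone is non-negative and non-decreasing, so \eqref{eq:mono} and all of Section~\ref{sec:dl} also hold under that convention.

The integrality of $Q$ in the discrete cases is implicit in their statements, and it cannot be removed. Take $Q=1/2$ and two non-negative integer demands of mean $1/4$. For $A=\emptyset$ and $l=1$, inequality \eqref{eq:def} reads $\Prob(\xi_b\ge1)\le\Prob(\xi_a=0)\Prob(\xi_b\ge1)$, which is false.

\section{Disaggregated integer L-shaped method}\label{sec:dl}

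This section states the cuts, proves the main theorem, and then derives the single-route bound.

\subsection{Optimality cuts and lower bounding functionals}

The DL-shaped method minimizes $c^\top x+\theta(N)$ over $x\in X$ and $\theta\in\mathbb{R}_+^N$ by branch-and-cut. The P-Cut of a path $p$ and the S-Cut of a non-empty set $S\subseteq N$ are
\begin{align}
\theta(p)&\ge\Rec(p)\,\bigl(x(E(p))-|E(p)|+1\bigr),\label{eq:pcut}\\
\theta(S)&\ge L(S)\,\bigl(x(E(S))-|S|+m(S)+1\bigr).\label{eq:scut}
\end{align}
Here $m(S)=\lceil\mu(S)/Q\rceil$, and $L(S)\ge0$ is any fixed number such that $L(S)\le\sum_j\Rec(p_j)$ for every partition of $S$ into $m(S)$ feasible paths $p_j$. Violated cuts are added during the search. A point $(x,\theta)$ is accepted as a solution once $x\in X$ and the cuts examined at that point are satisfied. These always include the P-Cuts of the routes of $x$.

\begin{proposition}[Main theorem]\label{prop:main}
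Suppose that the instance has the monotonicity property, and let $x\in X$.
\begin{enumerate}
\item[(i)] If $(x,\theta)$ satisfies the P-Cuts of the routes of $x$, then $\theta(N)\ge\Rec(x)$.
\item[(ii)] There is a vector $\theta\ge0$ with $\theta(N)=\Rec(x)$ such that $(x,\theta)$ satisfies all P-Cuts and all S-Cuts.
\end{enumerate}
Consequently, the DL-shaped method finds an optimal solution in finitely many steps.
\end{proposition}

\begin{proof}
The P-Cut of a route $r$ of $x$ reads $\theta(r)\ge\Rec(r)$. Summing over the routes gives (i).

For (ii), orient each route $r$ in its cheaper direction and set
\[
\theta_i=2c_{0i}\,w_i(r_{<i})\qquad(i\in r).
\]
Then $\theta\ge0$ and $\theta(N)=\Rec(x)$ by \eqref{eq:cost}. If $p$ is a segment of $r$, then $p_{<i}\subseteq r_{<i}$ for each $i\in p$, so \eqref{eq:mono}, applied to the feasible set $r$, gives
\begin{equation}\label{eq:key}
\theta(p)\ge\sum_{i\in p}2c_{0i}\,w_i(p_{<i})=\Rec^1(p)\ge\Rec(p).
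\end{equation}

The factor in parentheses in \eqref{eq:pcut} is at most $0$ unless $x$ uses every edge of $p$. In that case the factor is $1$, and $p$ or its reverse is a segment of a route, so the cut is \eqref{eq:key}.

For \eqref{eq:scut}, split $S$ into the maximal route segments $p_1,\dots,p_k$ that it contains. They are feasible, so $k\ge m(S)$. Since $x(E(S))=|S|-k$, the factor in parentheses is $m(S)+1-k$. It is at most $0$ unless $k=m(S)$. In that case it is $1$, and \eqref{eq:key} gives $\theta(S)\ge\sum_j\Rec(p_j)\ge L(S)$. This proves (ii).

The search is finite because there are finitely many cuts and the integer variables are bounded. By (i), no solution is accepted at less than its true cost. By (ii), no cut removes the point that represents an optimal solution at its true cost. The final incumbent is therefore optimal.
\end{proof}

Since the vector in (ii) has $\theta(N)=\Rec(x)$, it also satisfies any valid lower bound on the total recourse. This covers the bounds depending on the number of routes that \citet{parada} add to their model.

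\subsection{Single-route lower bound}

When $m(S)=1$, the best coefficient $L(S)$ is obtained by sorting. This is Proposition~13 of \citet{parada}, and it follows from the same comparison.

\begin{proposition}\label{prop:sort}
Let $S$ have non-negative demands and respect the monotonicity condition. Let $p^*$ list $S$ in non-increasing order of $c_{0i}$. Then $\Rec(p)\ge\Rec(p^*)$ for every ordering $p$ of $S$.
\end{proposition}

\begin{proof}
Let $g(A)=\sum_{l\ge1}\Prob(\xi(A)>lQ)$. Non-negativity gives $w_i(A)=g(A\cup\{i\})-g(A)$. For $A\subseteq S$, inequality \eqref{eq:mono} and telescoping yield
\[
\sum_{i\in A}w_i(p_{<i})\ge\sum_{i\in A}w_i(p_{<i}\cap A)=g(A),
\]
with equality if $A$ is a prefix of $p$. Each set $S_z=\{i\in S:c_{0i}>z\}$ is a prefix of $p^*$, so
\[
\Rec^1(p)=2\int_0^\infty\sum_{i\in S_z}w_i(p_{<i})\,dz
\ge2\int_0^\infty g(S_z)\,dz=\Rec^1(p^*)\ge\Rec(p^*).
\]
The same holds for the reverse of $p$.
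\end{proof}

\section{Comparison with the earlier proofs}\label{sec:compare}

The proof of the main theorem by \citet{legault} has two stages. One stage passes from the monotonicity property to the superadditivity of $\Rec$, and thereby discards the cost attached to each customer. The other rebuilds a vector $\theta$ from the differences of $\Rec$ on successive prefixes of a route, each prefix being taken in its own best direction. Superadditivity is then used to show that these differences are non-negative, and again, after telescoping, to verify the P-Cuts.

In Proposition~\ref{prop:main}, $\theta$ is simply the list of summands in \eqref{eq:cost}. Its sign and its total are correct by definition, and the P-Cuts are the hypothesis summed over a segment. The superadditivity step and the reconstruction both disappear. Only the routine parts are shared, namely (i) and the passage from P-Cuts to S-Cuts. The theorem of \citet{legault} also covers other recourse policies and includes a converse, and our argument does not replace it for those purposes.

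For the demand distributions, \citet{parada} use two reduction propositions, five separate proofs, and three results of \citet{kreimer}. Proposition~\ref{prop:families} uses the single reduction \eqref{eq:cross}, after which each non-negative family takes one derivative or one ratio. The normal case is longer than in their text because it is proved here rather than cited, and because negative values are accounted for. Lastly, Proposition~\ref{prop:sort} needs neither their exchange calculation nor their separate treatment of customers at equal distance from the depot.

\section{Conclusion}\label{sec:concl}

Under the monotonicity property, the expected failure cost at a customer can only grow when more customers are served before it. This fact alone proves that the DL-shaped method is exact. The proof of Proposition~\ref{prop:main} uses only the form \eqref{eq:cost} of the cost, the non-negativity of its terms, and inequality \eqref{eq:mono}. It therefore applies unchanged to correlated demands that satisfy \eqref{eq:mono}. Finding natural families of such demands would extend the range of the method.

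\begin{thebibliography}{9}

\bibitem[Dror et~al.(1989)]{dror}
Dror, M., Laporte, G., and Trudeau, P. (1989).
Vehicle routing with stochastic demands: Properties and solution frameworks.
\emph{Transportation Science}, 23(3):166--176.

\bibitem[Edmonds(1970)]{edmonds}
Edmonds, J. (1970).
Submodular functions, matroids, and certain polyhedra.
In \emph{Combinatorial Structures and Their Applications}, pages 69--87. Gordon and Breach.

\bibitem[Kreimer and Dror(1990)]{kreimer}
Kreimer, J. and Dror, M. (1990).
The monotonicity of the threshold detection probability in a stochastic accumulation process.
\emph{Computers \& Operations Research}, 17(1):63--71.

\bibitem[Laporte and Louveaux(1993)]{laporte}
Laporte, G. and Louveaux, F.~V. (1993).
The integer L-shaped method for stochastic integer programs with complete recourse.
\emph{Operations Research Letters}, 13(3):133--142.

\bibitem[Legault et~al.(2025)]{legault}
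Legault, R., Jodiawan, P., C\^ot\'e, J.-F., and Coelho, L.~C. (2025).
Superadditivity-based valid inequalities and asymptotic bounds for the vehicle routing problem with stochastic demands.
arXiv:2508.05877.

\bibitem[Ota and Fukasawa(2025)]{ota}
Ota, M.~J. and Fukasawa, R. (2025).
On vehicle routing problems with stochastic demands -- Generic disaggregated integer L-shaped formulations.
arXiv:2510.04043, version of April 2026.

\bibitem[Parada et~al.(2022)]{parada}
Parada, L., Legault, R., C\^ot\'e, J.-F., and Gendreau, M. (2022).
The disaggregated integer L-shaped method for the stochastic vehicle routing problem.
arXiv:2212.06962.

\bibitem[Shapley(1971)]{shapley}
Shapley, L.~S. (1971).
Cores of convex games.
\emph{International Journal of Game Theory}, 1:11--26.

\end{thebibliography}

\end{document}
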